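\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\age}{\Delta}
\newcommand{\E}[1]{\operatorname{E}[#1]}
\newcommand{\prob}[1]{\operatorname{P}[#1]}

\title{Age of Information in a Line of Memoryless Preemptive Servers: A Proof Without Fake Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Status updates, generated as a rate $\lambda$ Poisson process, cross $n$ servers in series. Service times are independent and exponential with rates $\mu_1,\ldots,\mu_n$, and each arrival at a server discards the update in service. Yates showed that the average age of information at the end of the line is $1/\lambda+\sum_i 1/\mu_i$. We give a short, elementary proof. From any fixed instant, the wait until an update generated after that instant is delivered is a sum of $n+1$ independent exponential times, and integrating its tail gives the expected age. The proof works on the original network and needs no stochastic hybrid system, fake updates, time reversal or stationary regime.
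\end{abstract}

\section{Introduction}
Age of information (AoI) measures how stale a monitor's view of a remote source is \cite{KYG-Infocom}. One way to keep it small is to let each arriving update preempt the one in service. With Poisson updates of rate $\lambda$ and a single exponential server of rate $\mu_1$, this policy has average age $1/\lambda+1/\mu_1$ \cite{KYG-CISS}. Yates \cite[Theorem~2]{Yates2018} proved that for $n$ such servers in series the average age is
\begin{equation}\label{eq:main}
\age(\lambda,\mu_1,\ldots,\mu_n)=\frac{1}{\lambda}+\sum_{i=1}^n\frac{1}{\mu_i}.
\end{equation}
His proof keeps idle servers busy with ``fake updates,'' solves the balance equations of a stochastic hybrid system (SHS), and invokes an SHS stability theorem from \cite{YatesKaul}.

Fake updates turn the line into a sampling network, in which each node forwards a copy of its latest update at the ticks of a clock. Such networks had been studied in discrete time in \cite{Talak}, and the later derivations of \eqref{eq:main} that we know all take place in them. Yates \cite{Yates2020} showed that the stationary age is distributed as a sum of independent exponentials, and he also treated renewal clocks. Nasser, Issa and Abou-Faycal \cite{Nasser} handled general graphs by ergodicity and moment generating functions. The simplest arguments trace the monitor's update backward in time. Kaswan and Ulukus \cite{Kaswan} write the age as a sum of nested backward recurrence times and prove a limit lemma for their means. Maranzatto and Michelen \cite{MM} reverse the Poisson clocks and use the strong Markov property to identify the age with a truncated first passage percolation time. To obtain \eqref{eq:main} for the queues in this way, one must introduce the clocks, check that fake updates leave the age unchanged, and then analyze the backward path.

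In this work, we ask a question that looks forward: how long after time $s$ does the monitor first receive something generated after $s$? The answer again has one exponential term per hop, but it involves only periods in which the relevant server is busy with real updates. Hence the passage to a sampling network and the backward analysis are both unnecessary. The only calculation that remains is $\prod_k e^{-\mu\ell_k}=e^{-\mu\sum_k\ell_k}$.

The ingredients have precedents. Champati, Al-Zubaidy and Gross \cite[Lemma~2]{Champati} express the tail of the age in first-come-first-served queues with periodic arrivals through the delivery time of the first packet generated after a given instant. Our identity \eqref{eq:dual} is the same observation for a lossy network. A worst-case analogue is the equivalence of data age and reaction time in real-time systems \cite{Gunzel}. That restarting an exponential service costs nothing is a standard fact, which underlies the optimality of preemption in \cite{Bedewy}. Finally, if preempted updates were merged with their preemptors instead of discarded, the line would be the asymmetric inclusion process of Reuveni, Eliazar and Yechiali \cite{ASIP}, in which a particle's traversal time is a sum of exponentials. Our contribution is to combine these ideas into a direct proof of \eqref{eq:main}. None of the cited results is assumed.

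Section~\ref{sec:model} gives the model. The proof consists of an identity in Section~\ref{sec:first}, a one-server lemma in Section~\ref{sec:server}, and an induction in Section~\ref{sec:line}. Section~\ref{sec:other} covers other initial states and sources, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We use the model of \cite{Yates2018}. Updates are generated at the points of a rate $\lambda$ Poisson process on $(0,\infty)$. Each is stamped with its generation time and enters node $1$ at once. An update that completes service at node $i$ moves to node $i+1$, or to the monitor if $i=n$. Successive arrivals at node $i$ have exponential $(\mu_i)$ service times, and all service times are independent of one another and of the source.

An arrival starts service immediately, and any unfinished update that it finds is discarded. A service that ends at the very instant of an arrival, an event of probability zero, counts as completed. Since a node never holds two updates, no update overtakes another.

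Let $U(t)$ be the largest time stamp delivered to the monitor by time $t$. The age is $\age(t)=t-U(t)$ and, as in \cite{Yates2018}, the average age is
\begin{equation*}
\age(\lambda,\mu_1,\ldots,\mu_n)=\lim_{t\to\infty}\E{\age(t)}.
\end{equation*}
The existence of this limit is part of what we prove. Until Section~\ref{sec:other}, the network starts empty and $U(t)=0$ before the first delivery, so that $0\le\age(t)\le t$.

\section{First Delivery Times for AoI}\label{sec:first}
Fix a time $s\ge0$ and call an update \emph{new} if it is generated after $s$. Let $\tau_0(s)$ be the generation time of the first new update. For $1\le i\le n$, let $\tau_i(s)$ be the first time at which some new update completes service at node $i$. This need not be the same update for different $i$.

We have $U(t)\le s$ exactly when no new update has reached the monitor by time $t$. Thus, for $0\le s<t$,
\begin{equation}\label{eq:dual}
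\age(t)\ge t-s\iff U(t)\le s\iff\tau_n(s)>t.
\end{equation}

\section{Waiting for a Server with Preemption}\label{sec:server}
Once a server is busy, preemption affects which update it completes next, but not the distribution of the wait.

\begin{lemma}\label{lem:server}
Let a rate $\mu$ exponential preemptive server receive arrivals at distinct deterministic times, finitely many in each bounded interval. If $a$ is one of these times, then the wait from $a$ until the first service completion after $a$ is exponential $(\mu)$.
\end{lemma}
\begin{IEEEproof}
For $x>0$, the arrivals cut $(a,a+x]$ into intervals of lengths $\ell_1,\ldots,\ell_m$, each with an arrival at its left end. There is no completion in $(a,a+x]$ exactly when each of these $m$ arrivals has a service time longer than its interval. This has probability $\prod_{k=1}^m e^{-\mu\ell_k}=e^{-\mu x}$.
\end{IEEEproof}

\section{The $n$ Node Line Network: New Updates}\label{sec:line}
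Let $S=X_0+X_1+\cdots+X_n$, where the $X_i$ are independent exponential random variables with rates $\lambda,\mu_1,\ldots,\mu_n$.

\begin{theorem}\label{thm:line}
For every $n\ge1$ and all positive rates $\lambda,\mu_1,\ldots,\mu_n$, the age $\age(t)$ in the initially empty network of Section~\ref{sec:model} is distributed as $\min(S,t)$, and
\begin{equation*}
\lim_{t\to\infty}\E{\age(t)}=\frac{1}{\lambda}+\sum_{i=1}^n\frac{1}{\mu_i}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Fix $s\ge0$ and write $\tau_i=\tau_i(s)$. We show by induction that $\tau_i-s$ is distributed as $X_0+\cdots+X_i$. This holds for $i=0$ because the source is Poisson.

Let $i\ge1$. A new update takes over node $i$ at time $\tau_{i-1}$, and all later arrivals there are new because there is no overtaking. Hence $\tau_i$ is the first service completion at node $i$ after $\tau_{i-1}$. Condition on the source and on all service times at nodes $1,\ldots,i-1$. This fixes $\tau_{i-1}$ and all arrival times at node $i$, and it does not change the law of the service times at node $i$. By Lemma~\ref{lem:server}, $\tau_i-\tau_{i-1}$ is exponential $(\mu_i)$ whatever the conditioned values. It is therefore independent of them, and in particular of $\tau_{i-1}$. This completes the induction.

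For $0<x\le t$, taking $s=t-x$ in \eqref{eq:dual} now gives
\begin{equation}\label{eq:tail}
\prob{\age(t)\ge x}=\prob{\tau_n(s)-s>x}=\prob{S\ge x}.
\end{equation}
Since $0\le\age(t)\le t$, the age is distributed as $\min(S,t)$, and
\begin{equation*}
\E{\age(t)}=\int_0^t\prob{S\ge x}\,dx\;\to\;\E{S}=\frac{1}{\lambda}+\sum_{i=1}^n\frac{1}{\mu_i}
\end{equation*}
as $t\to\infty$.
\end{IEEEproof}

This proves \eqref{eq:main}. Applied to the first $i$ nodes, the theorem also gives the age at the output of node $i$. The distribution that we obtained along the way is known: its limit appears in \cite{Yates2020}, and its finite-time form for sampling networks in \cite[Theorem~2]{MM}.

Among the obstacles to a direct analysis noted in \cite{Yates2018} are the non-Poisson traffic between nodes and the bias of surviving updates toward short service times. The first is harmless because Lemma~\ref{lem:server} holds for every arrival pattern. The second does not arise because we never condition on the survival of an update.

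\section{Other Initial States and Sources}\label{sec:other}
The empty start does not affect the average age. Suppose that at time $0$ the monitor and some of the nodes hold updates with time stamps in $[-C,0]$, where $\E{C}<\infty$ and the initial state is independent of the source and the service times. These updates are not new for any $s\ge0$, and no new update overtakes them. Hence \eqref{eq:tail} still holds, and $\min(\age(t),t)$ is distributed as $\min(S,t)$. The remainder $\age(t)-\min(\age(t),t)$ lies in $[0,C]$ and vanishes for $t\ge\tau_n(0)$. Its mean tends to zero by dominated convergence, so \eqref{eq:main} is unchanged.

The Poisson assumption was used only for $\tau_0$. Dropping it gives a version of the additivity found for renewal sampling networks in \cite{Yates2020,Kaswan}. For real $u$, let $U_0(u)$ be the last generation time at or before $u$, or $0$ if there is none. For $u\ge0$, let $g(u)=\E{u-U_0(u)}$ be the expected age at the input of the network.

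\begin{corollary}\label{cor:source}
In the initially empty network, let the generation times be any strictly increasing random sequence in $(0,\infty)$ that tends to infinity and is independent of the service times. Let $V=X_1+\cdots+X_n$ be independent of the source. Then $\age(t)$ is distributed as $t-U_0(t-V)$. If $g(u)$ has a finite limit $\age_0$ as $u\to\infty$, then $\E{\age(t)}\to\age_0+\sum_{i=1}^n1/\mu_i$.
\end{corollary}
\begin{IEEEproof}
The induction step of Theorem~\ref{thm:line} shows that $\tau_n(s)-\tau_0(s)$ is distributed as $V$ and is independent of the source. Thus, for all $s\ge0$,
\begin{equation*}
\prob{U(t)\le s}=\prob{\tau_0(s)>t-V}=\prob{U_0(t-V)\le s},
\end{equation*}
which is the first claim. It follows that
\begin{equation*}
\E{\age(t)}=\E{\min(V,t)}+\E{g(\max(t-V,0))}.
\end{equation*}
If $g$ has a finite limit, then it is bounded because $0\le g(u)\le u$. Dominated convergence gives the second claim.
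\end{IEEEproof}

The question that motivated \cite{Yates2018} was whether the order of the servers affects the average age. Corollary~\ref{cor:source} shows that, for any such source, the order does not affect the distribution of the age at any fixed time.

\section{Conclusions}\label{sec:conclusion}
With Poisson updates and memoryless preemptive servers in series, the average age equals the mean wait for the first new update to be delivered. The source accounts for $1/\lambda$ of this wait and node $i$ for $1/\mu_i$. The argument relies on both features of the servers. Without preemption in service, a new update can be held up or blocked by an old one. Without exponential service, the product in Lemma~\ref{lem:server} depends on how the arrivals cut the interval.

\end{document}
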